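# Delimiting the Scaling Exponents of SGD in the Lazy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic gradient descent (SGD) is run until the hinge loss vanishes on $P$ examples, the weight change and the training time are observed to grow as $P^\gamma$ and $P^b$. Sclocchi, Geiger and Wyart measured these exponents and found that they depend on the task. We determine which values are possible. We consider linearized (lazy) models with bounded features and a fixed data distribution whose samples are separable. Learning rate, batch size and margin are arbitrary but fixed as $P\to\infty$, and $0<\gamma<\infty$. Let $P^{-\beta}$ be the fraction of test points with nonzero loss. *(i)* The attainable exponents are exactly those with $\max(0,1-2\gamma)\le\beta\le1$ and $\max(2\gamma,\gamma+\frac{1+\beta}2)\le b\le1+2\gamma$. *(ii)* With finitely many features, they are exactly those with $\beta=1$ and $\max(2\gamma,1+\gamma)<b\le1+2\gamma$. *(iii)* If the finite-dimensional task is also tame, for instance semialgebraic, then $b=1+2\gamma$. So, in this limit, no tame change of the data distribution moves the perceptron off that line. The six pairs reported for lazy deep networks all lie below it, and all are attainable in infinite dimension.

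## 1 Introduction

How long a classifier must be trained, and how far its weights travel, both depend on the size $P$ of the training set. The hinge loss makes these quantities unambiguous, because training halts at a finite time $t^*$. For SGD at temperature $T$, the learning rate divided by the batch size, Sclocchi, Geiger and Wyart (2023) found
$$\Delta w\sim T^\delta P^\gamma,\qquad t^*\sim TP^b, \tag{1}$$
where $\Delta w$ measures the total change of the weights.

*Measured exponents:* For deep networks in the lazy regime on MNIST and CIFAR10, they report $\gamma$ between $0.3$ and $0.6$, and $b$ between $1.2$ and $1.5$.

*Theories for the exponents:* Their explanation uses a perceptron whose data density vanishes as the power $\chi$ of the distance to the decision boundary. An extreme-value argument gives $\gamma=1/(1+\chi)$. A later heuristic analysis gives $b=1+2/(1+\chi)$ (Sclocchi and Wyart, 2024). Hence $b=1+2\gamma$ for every $\chi$. With the estimate $\chi=1.5$ for CIFAR10, the prediction $\gamma=0.4$ is close to the measurements, but $b=1.8$ is not.

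This leaves two questions. Can a better choice of data repair the perceptron model? And does any relation between the exponents hold for all tasks?

### 1.1 This work

We answer both questions for linearized models with bounded features and separable samples. The task and the hyperparameters are fixed as $P\to\infty$, and $0<\gamma<\infty$. A third exponent $\beta$ describes the fraction $\epsilon\sim P^{-\beta}$ of test points that are not fitted with the required margin.

- **(i)** We find the exact set of attainable triples $(\gamma,\beta,b)$. Its least evident face is a lower bound on the training time which holds for every task with these exponents: up to subpolynomial factors,
$$t^*\ \gtrsim\ \Delta w\,\sqrt{P/\epsilon}.$$
Explicit tasks realize every point of the set, so no further relation holds in general.
- **(ii)** With $d$ features, $b\ge2\gamma+1/(1+\gamma+\dots+\gamma^d)$. In particular $b>1+\gamma$, whatever the data distribution. We also find the exact set of triples attainable in some finite dimension.
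- **(iii)** For finite-dimensional tasks that are tame in the sense of o-minimal geometry, $b=1+2\gamma$. The relation predicted for the Gaussian perceptron thus holds for a large class of tasks with no symmetry.
- **(iv)** In any dimension, suppose the model contains a teacher whose margin distribution has exponent $\chi$. Then $\gamma=1/(1+\chi)$ forces $b=1+2\gamma$.

### 1.2 Related works

The closest works are the two papers above, whose exponents are fitted or derived heuristically. The rigorous starting point is the perceptron convergence theorem (Novikoff, 1962), which bounds the number of nonzero updates. The training time also counts the steps on which nothing changes, and our main lower bounds concern these. Appendix A credits the tools we use and separates the classical inequalities from the new ones.

## 2 Attainable exponents

### 2.1 General setting and notation

In the lazy regime (Jacot et al., 2018; Chizat et al., 2019) the predictor is $F(w,x)=w\cdot\phi(x)$. Here $w$ is the displacement of the weights and $\phi$ is the gradient of the network at initialization. An example $(x,y)$ with $y=\pm1$ enters only through $z=y\phi(x)$.

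A **task** is a law $\mathcal D$ for $z$ with bounded support in a separable Hilbert space. We require that almost surely every finite sample admits a vector $u$ with $u\cdot z>0$ on all its points. The training set $z_1,\dots,z_P$ is drawn i.i.d. from $\mathcal D$.

The margin $1/\alpha>0$, the learning rate $\eta>0$ and the batch size $B$ are fixed, and $T=\eta/B$. The product $\alpha T$ may be arbitrarily large. By rescaling $w$, $z$ and $\eta$ we take $\alpha=1$ and, when convenient, $\|z\|\le1$. The loss and the dynamics are
$$L(w)=\frac1P\sum_{\mu=1}^P(1-w\cdot z_\mu)^+,\qquad w\leftarrow w+T\sum_{\mu\in\mathbb B}\mathbf 1\{w\cdot z_\mu<1\}\,z_\mu .$$
Training starts from $w=0$. The batches $\mathbb B$ are independent uniform subsets of $\{1,\dots,P\}$ of size $B$.

We say that $w$ **fits** $z$ if $w\cdot z\ge1$. Training stops after $N$ steps, at the first iterate $w^*$ that fits all training points. We set
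$$t^*=\eta N,\qquad\Delta w=\|w^*\|,\qquad\epsilon(w)=\mathcal D\{z:w\cdot z<1\}.$$
The **margin error** $\epsilon(w)$ is an upper bound on the test error.

"W.h.p." means with probability tending to one as $P\to\infty$. We write $X\preceq Y$ if, for each $\theta>0$, w.h.p. $X\le P^\theta Y$. We write $X\doteq Y$ if also $Y\preceq X$. A task **has exponents** $(\gamma,\beta,b)$ if
$$\Delta w\doteq P^\gamma,\qquad\epsilon(w^*)\doteq P^{-\beta},\qquad t^*\doteq P^b.$$
Constants $C$ do not depend on $P$ and may change from line to line.

### 2.2 Arbitrary tasks

**Theorem 1.** *Fix $\alpha,\eta,B$ and let $0<\gamma<\infty$. A task with exponents $(\gamma,\beta,b)$ exists if and only if*
$$\max(0,1-2\gamma)\le\beta\le1,\qquad\max\Big(2\gamma,\ \gamma+\frac{1+\beta}2\Big)\le b\le1+2\gamma. \tag{2}$$

Necessity is proved in Appendix B and sufficiency in Appendix C. The tasks we construct do not depend on $\alpha,\eta,B$. Their test error, with ties counted as errors, also has exponent $\beta$.

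### 2.3 Role of the dimension $d$

**Theorem 2.** *Fix $\alpha,\eta,B$ and let $0<\gamma<\infty$. If a task in $\mathbb R^d$ has exponents $(\gamma,\beta,b)$, then $\beta=1$ and*
$$b\ge2\gamma+\frac1{1+\gamma+\dots+\gamma^d}. \tag{3}$$
*The triple $(\gamma,1,b)$ is attained in some finite dimension if and only if*
$$\max(2\gamma,1+\gamma)<b\le1+2\gamma. \tag{4}$$

The proof is in Appendix D. The examples with $b<1+2\gamma$ change their geometry at infinitely many scales. The next theorem shows that some irregularity is necessary.

Call a task in $\mathbb R^d$ **tame** if the function $u\mapsto\epsilon(u)$ is definable in an o-minimal expansion of the real field (van den Dries, 1998).

Tameness holds whenever the input density and the map $x\mapsto z$ are globally subanalytic. Indeed, parametric integrals of globally subanalytic functions are sums of products of such functions and their logarithms (Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3). They are therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ (van den Dries and Miller, 1994).

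One example is the perceptron of Sclocchi et al., truncated to a ball, with rational $\chi$. Another is any linearized ReLU or tanh network of finite width on bounded inputs with semialgebraic density and labels, provided its samples are separable.

**Theorem 3.** *Fix $\alpha,\eta,B$. For every tame task, $\log\Delta w/\log P$ converges in probability to a constant $\gamma\in[0,\infty]$. If $0<\gamma<\infty$, the task has exponents $(\gamma,1,1+2\gamma)$.*

The proof is in Appendix E.

### 2.4 Role of the data near the decision boundary

**Proposition 4.** *Fix $\alpha,\eta,B$. Consider a task, in any dimension, with $\Delta w\doteq P^\gamma$ and $0<\gamma<\infty$. Suppose that some vector $v$ and some $\chi>-1$ satisfy $v\cdot z>0$ almost surely and $\mathcal D\{v\cdot z<r\}\le Cr^{1+\chi}$ for all $r>0$. Then $t^*\succeq P^{(3+\chi)\gamma}$. In particular, if $\gamma=1/(1+\chi)$, then $t^*\doteq P^{1+2\gamma}$.*

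The proof is in Section 3.1.

## 3 Interpretation of the bounds

### 3.1 Why large weights take time

Let $n_\mu$ count the updates made on example $\mu$, so that $w=T\sum_\mu n_\mu z_\mu$, and let $M=\sum_\mu n_\mu$. If a vector $z$ occurs several times in the training set, $n_z$ is the total count of its copies. For a set $S$, let $W(S)$ be the least norm of a vector that fits it. Write $W_P$ for this norm on the training set.

**The margin fixes the number of updates.** The first lemma is the classical analysis of the perceptron with margin.

**Lemma 5.** *Let $c_0=2+\eta\sup\|z\|^2$. At every step, $\|w\|^2\le c_0TM$. If $S$ contains all points updated so far, then $\|w\|\le c_0W(S)$. At the end of training,*
$$W_P\le\Delta w\le c_0W_P,\qquad W_P^2/c_0\le TM\le c_0W_P^2 .$$

*Proof.* A step with $k\le B$ updates increases $\|w\|^2$ by at most $2Tk+T^2k^2\sup\|z\|^2\le c_0Tk$. If $u$ fits $S$, then $TM\le u\cdot w\le\|u\|\|w\|$. These two inequalities give the upper bounds. In particular $M$ is bounded, so training ends almost surely. The lower bounds follow because $w^*$ fits the training set. ∎

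**Sampling limits how fast updates arrive.** If $z$ occurs $m_z\ge1$ times in the training set, put $\tau_z=\lceil(P/m_z)\log^2P\rceil$.

**Lemma 6.** *Fix $C$. W.h.p. the following hold during the first $P^C$ steps, for all training points.*

*(a) Every interval of $\tau_z$ steps contains a draw of $z$.*

*(b) At most $(n_z+1)\tau_z$ steps begin with $z$ unfitted.*

*(c) For each $k$, no index is drawn more than $2Bk/P+\log^2P$ times in the first $k$ steps.*

*Proof.* Given the past, a step draws $z$ with probability at least $m_z/P$. A block of $\tau_z$ steps therefore misses $z$ with probability at most $e^{-\log^2P}$. The same holds for blocks formed from the steps that begin with $z$ unfitted, since this property is decided before the draw. In such a block a draw is an update. Union bounds give (a) and (b). Chernoff's bound and a union bound give (c). ∎

**Updates concentrate on few points.** Suppose a vector much shorter than $w^*$ already has small loss. Then the few points it fails to fit must receive many updates. Each of them is drawn about once per epoch, so training is long.

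**Lemma 7.** *Suppose $\Delta w\doteq P^\gamma$ with $0<\gamma<\infty$. Then*
$$P\preceq N\preceq P^{1+2\gamma},\qquad\max_\mu n_\mu\preceq N/P. \tag{5}$$
*Let $u$ be a vector, possibly depending on the data, with $\|u\|\preceq P^{\gamma'}$ for some $\gamma'<\gamma$. If $L(u)\preceq P^{-\lambda}$ for some real $\lambda$, then $N\succeq P^{2\gamma+\lambda}$.*

*Proof.* Lemma 5 gives $W_P\doteq P^\gamma$ and $M\doteq P^{2\gamma}$. By Lemma 6(a), every interval of $\lceil P\log^2P\rceil$ steps that begins at positive loss contains an update. Hence $N\preceq P^{1+2\gamma}$.

Let $0<c<1$. The first $\lceil P^c\rceil$ batches involve at most $B\lceil P^c\rceil$ indices, chosen independently of the data. By Lemma 5 the iterate then has norm $\preceq P^{c\gamma}$, which is w.h.p. less than $W_P$. So $N\succeq P$, and Lemma 6(c) completes (5).

Finally,
$$\|u\|\,\Delta w\ \ge\ u\cdot w^*=T\sum_\mu n_\mu\,u\cdot z_\mu\ \ge\ TM-T\big(\max_\mu n_\mu\big)PL(u).$$
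The left side is w.h.p. at most $TM/2$. Thus $P^{2\gamma}\preceq NL(u)$. ∎

*Proof of Proposition 4.* Take $u=P^{\gamma'}v$ with $\gamma'<\gamma$. Its loss on any point is at most $1$, so $\mathbb EL(u)\le CP^{-\gamma'(1+\chi)}$. Apply Markov's inequality and Lemma 7, and let $\gamma'\uparrow\gamma$. If $\gamma=1/(1+\chi)$, then $(3+\chi)\gamma=1+2\gamma$, which matches the upper bound in (5). ∎

### 3.2 Comparison with neural networks

Table 1 compares our bounds with the lazy-regime measurements of Sclocchi et al. (2023, Table 1).

| Network and data | $\gamma$ | $b$ | Tame value $1+2\gamma$ | Finite-dimensional limit $1+\gamma$ | $\beta$ allowed by (2) |
|---|---|---|---|---|---|
| FC, CIFAR | 0.5 | 1.4 | 2.0 | 1.5 | $[0,0.8]$ |
| FC, MNIST | 0.4 | 1.3 | 1.8 | 1.4 | $[0.2,0.8]$ |
| MNAS, CIFAR | 0.5 | 1.3 | 2.0 | 1.5 | $[0,0.6]$ |
| MNAS, MNIST | 0.3 | 1.2 | 1.6 | 1.3 | $[0.4,0.8]$ |
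| simpleCNN, CIFAR | 0.6 | 1.5 | 2.2 | 1.6 | $[0,0.8]$ |
| simpleCNN, MNIST | 0.35 | 1.4 | 1.7 | 1.35 | $[0.3,1]$ |

*Table 1. Measured exponents, with reported uncertainty of about $\pm0.2$, and the constraints computed from their central values.*

Every measured pair is attainable by Theorem 1. All six lie below the tame value, by $0.3$ to $0.7$. Five also lie below the limit for arbitrary finite-dimensional tasks, although that gap is smaller than the uncertainty.

The measurements cover a finite range of $P$ at large $\alpha T$, whereas the theorems are asymptotic. Subject to this caveat, they suggest that a model of both exponents needs an unbounded number of features.

## 4 Conclusions

For lazy models with bounded features, separable samples and fixed hyperparameters, (2) is the complete list of constraints on the three exponents when $0<\gamma<\infty$. The perceptron relation $b=1+2\gamma$ is the slowest case allowed. It holds for every tame finite-dimensional task, and in any dimension when a teacher's margin distribution sets $\gamma$. Training with $b\le1+\gamma$ requires infinitely many features, and $b<1+\gamma$ also requires a margin error that decays more slowly than $1/P$.

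Our results concern the dependence on $P$ in (1). They do not address feature learning, the characteristic temperature at which a network stops being lazy, or limits in which $\alpha T$ grows with $P$. We also do not claim that (3) is optimal for each individual $d$.

## A Other related works

Lemma 5 is Novikoff's argument with a margin, as in Krauth and Mézard (1987). The bounds $2\gamma\le b\le1+2\gamma$ follow from it directly. The bound $\beta\ge1-2\gamma$ is the usual compression bound (Graepel et al., 2000). We claim no novelty for these.

Comparing the perceptron with a vector of small hinge loss is the standard route to upper bounds on mistakes (Freund and Schapire, 1999; Gentile, 2003). Lemma 7 uses the same comparison to bound time from below. Appendix B combines it with a margin bound in the style of Shawe-Taylor et al. (1998), proved with the greedy cover of Zhang (2002).

Our ladders adapt the classical idea of chaining inequalities to force large weights (Minsky and Papert, 1969). The isolated points in Appendix C are a version of the model of Hutter (2021). The determinant identity in Appendix E comes from the theory of Chebyshev systems (Karlin and Studden, 1966).

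Worst-case lower bounds, such as that of Brutzkus et al. (2018), count updates on a chosen sequence of examples. Liu et al. (2026), Kühn et al. (2026) and Lee et al. (2026) derive exponents, and in the last case a relation between them, for online teacher–student models. They do not treat the time needed to fit a finite sample.

To our knowledge, the inequality $b\ge\gamma+(1+\beta)/2$, the completeness of (2), Theorems 2 and 3, and Proposition 4 are new.

## B Necessity in Theorem 1

Assume $\|z\|\le1$ and $\Delta w\doteq P^\gamma$ with $0<\gamma<\infty$.

**Bounds on $\beta$.** Clearly $\beta\ge0$. We claim that
$$\epsilon(w^*)\succeq1/P. \tag{6}$$
Otherwise, for some $\theta>0$, the event $\epsilon(w^*)\le P^{-1-2\theta}$ has probability bounded below along a subsequence. On this event, $w^*$ fits an independent sample of size $\lceil P^{1+\theta}\rceil$ with conditional probability tending to one. Fitting such a sample requires norm $\succeq P^{(1+\theta)\gamma}$, a contradiction. Hence $\beta\le1$.

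Now let $\gamma<1/2$ and $m=\lceil P^{2\gamma+\theta}\rceil$, with $2\gamma+\theta<1$. W.h.p. $w^*/T$ is a sum of at most $m$ training points. There are at most $(P+1)^m$ lists of indices. For a fixed list, at least $P/2$ training points are independent of the resulting vector. The probability that it fits them all while having margin error above $4m\log P/P$ is at most $P^{-2m}$. A union bound gives $\beta\ge1-2\gamma$.

**Bounds on $b$.** Lemma 7 gives $b\le1+2\gamma$ and, with $u=0$, $b\ge2\gamma$.

For the remaining bound, fix $\theta\in(0,1)$ and put $Q=\lceil P^{1-\theta}\rceil$. Let $u$ be the output of a separate SGD run on the first $Q$ points. Then $\|u\|\doteq P^{(1-\theta)\gamma}$, so w.h.p. $\|u\|\le U:=P^\gamma$. Let $k$ be the number of training points that $u$ does not fit. Conditioning on $u$ and using Markov's inequality,
$$k\preceq P^{1-(1-\theta)\beta}.$$

Each of these points could have loss of order $U$. We show that they cannot all have such a large loss.

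For an integer $m\ge1$ put $r=U/\sqrt m$. Let $\mathcal N_m$ be the set of sums of at most $m$ vectors of the form $\pm rz_\mu$, so that $|\mathcal N_m|\le(2P+1)^m$. Some $v\in\mathcal N_m$ satisfies
$$|(u-v)\cdot z_\mu|\le r\quad\text{for all }\mu. \tag{7}$$
To find it, start from $v=0$. While (7) fails at some $\mu$, add $\pm rz_\mu$ to $v$, with the sign of $(u-v)\cdot z_\mu$. Each addition lowers $\|u-v\|^2$ by more than $r^2$, so there are at most $m$ additions.

For this $v$, the set $A(v)=\{\mu:v\cdot z_\mu<1-r\}$ misses the first $Q$ indices. It also contains every point on which $u$ has loss above $2r$.

Condition on the training set up to order. This determines $\mathcal N_m$, and the first $Q$ points form a uniform subset. Put $j_0=\lceil3(P/Q)\log P\rceil$. A fixed set of at least $mj_0$ points is missed with probability at most $P^{-3m}$, and $\sum_{m\ge1}(2P+1)^mP^{-3m}\to0$. So w.h.p., for every $m$, fewer than $mj_0$ of the losses of $u$ exceed $2U/\sqrt m$.

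All losses are at most $2U$. The $j$-th largest is therefore at most $2U\sqrt{2j_0/j}$. Summing over $j\le k$ gives
$$L(u)\le\frac{6U\sqrt{j_0k}}P\preceq P^{\gamma-(1+\beta)/2+\theta}.$$
Lemma 7 yields $b\ge\gamma+(1+\beta)/2-\theta$. Let $\theta\to0$. ∎

## C Sufficiency in Theorem 1

Fix a triple satisfying (2). These inequalities imply $b\ge1$.

We take an equal mixture of up to three components, placed in orthogonal subspaces. An update in one component does not affect the others. Lemmas 5–7 and Proposition 4 apply to each component, with the same proofs, when losses and counts are restricted to its points. Squared norms add, margin errors average, and the training time is the largest of the finishing times.

Two components consist of atoms arranged in levels. An atom of level $i$ has probability proportional to $2^{-i}$. Put
$$I_-=\lfloor\log_2(P/\log^2P)\rfloor,\qquad I=\lceil\log_2(P\log P)\rceil .$$
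By Chernoff's bound, w.h.p. every atom of level at most $I_-$ occurs at least half its expected number of times. By Markov's inequality summed over levels, w.h.p. at most half the atoms of each level $i\ge I$ occur. We work on these events. Every sampled atom $z$ of level $i$ then has
$$\tau_z\le\tau_i:=C\min(2^i,P)\log^4P.$$

### C.1 A line, which fixes $b$

Omit this component if $b=1$. Otherwise put $g=(b-1)/2\le\gamma$ and take $z=\xi^g\in\mathbb R$, with $\xi$ uniform on $(0,1)$.

The smallest sampled $\xi$ is $\doteq1/P$. So the final norm is $\doteq P^g$ and the margin error is $\preceq1/P$. Proposition 4, with $1+\chi=1/g$, shows that the finishing time is $\doteq P^{1+2g}=P^b$.

### C.2 Isolated points, which fix $\beta$

Level $i\ge1$ has $\lceil2^{(1-\beta)i}/i^2\rceil$ atoms, and all atoms are orthonormal. Each sampled atom needs $O(1)$ updates, so the finishing time is $\preceq P$.

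The squared final norm is comparable to the number of distinct sampled atoms. This number is at least the number of atoms up to level $I_-$. It is at most that number plus the number of training points above level $I_-$. Hence it is $\doteq P^{1-\beta}\le P^{2\gamma}$.

The predictor vanishes on unsampled atoms, so the margin error equals their mass. This lies between half the mass of level $I$ and the mass of all levels above $I_-$. Hence it is $\doteq P^{-\beta}$.

### C.3 A ladder, which fixes $\gamma$

Omit this component if $\beta=0$ and $\gamma=1/2$, since the isolated points then give the right norm. Put $\beta'=\beta$ if $\beta>0$. Put $\beta'=\min(1,2\gamma-1)$ if $\beta=0$ and $\gamma>1/2$. In both cases $\beta'>0$, $\beta'\ge\beta$, and $(\gamma,\beta',b)$ satisfies (2).

Let $s=2^{-\gamma}$, and for $i\ge0$ let $K_i=\lceil2^{(1-\beta')i}\rceil\le2s^{-2i}$. Take orthonormal vectors $e_i$ ($i\ge1$) and $f_{i,v}$ ($i\ge0$, $1\le v\le K_i$), and set $e_0=0$. Define
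$$\zeta_i=se_{i+1}-e_i,\qquad g_i=\|\zeta_i\|^2\in[s^2,2],$$
$$z_{i,v}=\frac{\zeta_i}{\sqrt{K_i}}+\sqrt{g_i}\Big(f_{i,v}-\frac1{K_i}\sum_{v'}f_{i,v'}\Big).$$
The $z_{i,v}$ are the atoms of level $i$. They are mutually orthogonal, with squared norm $g_i$. Atoms of levels $i$ and $i+1$ have inner product $-s/\sqrt{K_iK_{i+1}}$, and more distant levels are orthogonal. Any finite set of atoms is fitted by a combination of the $e_i$ with rapidly increasing coefficients.

**Margin error.** It is at most the mass of the levels above $I_-$, which is $\preceq P^{-\beta'}$.

**Norm.** Averaging the constraints of a fully sampled level gives $w^*\cdot\zeta_i\ge1$ for $i\le I_-$. By induction, $w^*\cdot e_{I_-+1}\ge s^{-I_--1}\doteq P^\gamma$.

For the upper bound, let $w$ be the ladder's part of the weights and put $x_i=T\sum_vn_{i,v}/\sqrt{K_i}$. Then $w\cdot e_{i+1}=sx_i-x_{i+1}$. The projection of $w$ on the span of $f_{i,1},\dots,f_{i,K_i}$ has squared norm
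$$g_i\Big(T^2\sum_vn_{i,v}^2-x_i^2\Big).$$
For $i\ge I$, at most half of the $n_{i,v}$ are nonzero. Cauchy–Schwarz then gives $x_i^2\le\frac12T^2\sum_vn_{i,v}^2$. Therefore
$$T^2\sum_{i\ge I}\sum_vn_{i,v}^2\le C\|w\|^2,$$
and in particular $x_i\le C\|w\|$ for $i\ge I$. Iterating $x_i\le(x_{i+1}+\|w\|)/s$ downward gives
$$x_i\le C\|w\|\,s^{-(I-i)^+}\quad\text{for all }i. \tag{8}$$

Let $k$ be the number of training points in levels $i\ge I$, so $k\preceq P^{1-\beta'}\le P^{2\gamma}$. Use (8) below level $I$ and Cauchy–Schwarz from level $I$ on. With Lemma 5,
$$\|w\|^2\le c_0TM\le C\|w\|\big(Is^{-I}+\sqrt k\big).$$
So the final norm is $\doteq P^\gamma$.

**Time.** With $x_{-1}=0$, at every step
$$w\cdot z_{i,v}=g_iTn_{i,v}-\frac{s(x_{i-1}+x_{i+1})}{\sqrt{K_i}}. \tag{9}$$
An atom is updated only when this is below $1$, and at most $B$ times per step. The $x_i$ never decrease. Applying (8) at the end of training, every count in level $i$ is at most
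$$\bar n_i=C\Big(1+\|w^*\|\,s^{-(I-i)^+}/\sqrt{K_i}\Big),$$
where $w^*$ now denotes the ladder's final weights.

Suppose level $i$ has an unfitted sampled atom. By (9), all its sampled atoms of smallest count are unfitted, and they stay unfitted until drawn. By Lemma 6(a), the smallest count rises within $\tau_i$ steps. Level $i$ therefore has an unfitted atom during at most $\bar n_i\tau_i$ steps.

Uniformly in $i\le I$,
$$\bar n_i\tau_i\preceq P+P^{2\gamma}\,2^{i((1+\beta')/2-\gamma)}.$$
The last term is largest at $i=0$ or $i=I$. For $i>I$ we have $\bar n_i\tau_i\preceq P+P^{\gamma+(1+\beta')/2}$. Since $\beta'>0$, w.h.p. only $O(\log P)$ levels are sampled. The finishing time is thus
$$\preceq P+P^{2\gamma}+P^{\gamma+(1+\beta')/2}\preceq P^b.$$

The mixture has $\Delta w\doteq P^\gamma$, $\epsilon(w^*)\doteq P^{-\beta}$ and $N\preceq P^b$. The matching lower bound on $N$ comes from the line if $b>1$, and from (5) if $b=1$. ∎

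## D Proof of Theorem 2

### D.1 The lower bound

In $\mathbb R^d$, w.h.p. every half-space containing no training point has mass at most $Cd\log P/P$ (Blumer et al., 1989). Together with (6), this gives $\epsilon(w^*)\doteq1/P$ whenever $\Delta w\doteq P^\gamma$ with $0<\gamma<\infty$.

Put $c=b-2\gamma\in[0,1]$. We may assume $c<1$. Let $\nu$ give weight $n_\mu/M$ to $z_\mu$, and let $p=w^*/(TM)$ be its mean. Lemmas 5 and 7 give
$$\max_\mu n_\mu/M\preceq P^{c-1},\qquad\|p\|\preceq P^{-\gamma}.$$

Fix a large integer $J$, and let $a$ range over the multiples of $1/J$ in $(0,1]$. Choose such a multiple $c'<1$ with $c<c'\le c+1/J$, and put $c''=c'+1/J$. Let $H_a$ be the convex hull of the first $\lceil P^a\rceil$ training points. A vector fitting these points fits their hull, so
$$\operatorname{dist}(0,H_a)\succeq P^{-\gamma a}. \tag{10}$$

**Splitting $p$ by rarity.** Half-spaces cut at most $(P+1)^{d+1}$ subsets from the training set. By the random-order argument of Appendix B, w.h.p. every half-space missing $H_a$ contains at most $CP^{1-a}\log P$ training points.

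Put $\sigma_a=P^{c'-a}$ for $c'\le a<1$, and $\sigma_1=0$. Let $h_a(u)=\min_{q\in H_a}u\cdot q$. Then w.h.p., for all $u$ and all $a\ge c'$,
$$\nu\{z:u\cdot z<h_a(u)\}\le\sigma_a .$$
The quantile function of $u\cdot z$ under $\nu$ is therefore at least $h_a(u)$ on $(\sigma_a,\sigma_{a-1/J}]$. Integrating it gives
$$u\cdot p\ge\sum_{a>c'}\lambda_ah_a(u),\qquad\lambda_a=\sigma_{a-1/J}-\sigma_a\le P^{c''-a},\qquad\sum_{a>c'}\lambda_a=1.$$
This holds for all $u$. By the separation theorem, $p=\sum_a\lambda_aq_a$ for some $q_a\in H_a$.

**Reducing to $d+1$ terms.** Consider the linear program that minimizes $\sum_ay_a$ subject to $y_a\ge0$ and $\sum_ay_a\lambda_a(q_a,1)=(p,1)$. The all-ones vector is feasible. An optimal vertex therefore has at most $d+1$ nonzero entries, each at most $J$. So $p$ is a convex combination
$$p=\sum_{i=1}^m\lambda_i'q_{a_i},\qquad m\le d+1,\quad a_1<\dots<a_m,\quad\lambda_i'\le JP^{c''-a_i}.$$

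The grid is finite, so w.h.p. the following three statements hold.

- $a_1\le c''$. Otherwise the weights could not sum to one.
- $a_m=1$. Indeed $p\in H_{a_m}$, so (10) applies to $p$.
- $a_{i+1}\le c''+\gamma a_i$ for $i<m$. Otherwise the total weight after the $i$-th term is smaller than $P^{-\gamma a_i}$ by a power of $P$. So is $\|p\|$, because $a_i<1$. The normalized sum of the first $i$ terms is then a point of $H_{a_i}$ that contradicts (10).

Together they give $1\le c''(1+\gamma+\dots+\gamma^d)$. Letting $J\to\infty$ proves (3). Since $1/(1+\gamma+\dots+\gamma^d)>\max(0,1-\gamma)$, condition (4) is necessary.

### D.2 The construction

Let $b$ satisfy (4). It suffices to build a finite-dimensional task with $W_P\doteq P^\gamma$ and $N\preceq P^b$. Mixing it with the line of Appendix C.1 then gives $N\doteq P^b$, and $\beta=1$ is automatic.

A ladder in finite dimension eventually runs out of coordinates. We therefore use two orthogonal copies of $\mathbb R^k$, called blocks. One block keeps the norm growing while a new ladder is started in the other.

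**Parameters.** Put $\rho=\max(2,1+1/\gamma)<b/\gamma$. Choose $\theta\in(0,1)$ with $(1+\theta)(\rho+3\theta)\le b/\gamma$, and put $E=8(1+1/\theta)$. Choose $k$ so large that $R=\sqrt{(1+\theta)^k+2}$ satisfies $R^2-2>ER$.

There is a stage for every integer $r\ge r_0$, with $r_0$ large. Stage $r$ adds atoms to block $r\bmod2$, using
$$U=U_r=e^{R^r},\qquad G=U^8,\qquad h_0=1,\qquad h_i=U^{(1+\theta)^i}\quad(1\le i\le k).$$
Each atom $a$ will receive a **rarity** $\Pi(a)$, and its probability will be proportional to $\Pi(a)^{-1/\gamma}$. Constants below do not depend on $r$.

We maintain the following invariant. At the start of stage $r$, the old atoms of its block have norm at most $1$ and rarity at most $U$, and they are fitted by a vector $u_0$ of norm $U$.

**One stage.** Let $f_2,\dots,f_k$ be an orthonormal basis of $u_0^\perp$ in the block. Define $A$ by $Ae_1=u_0$ and $Ae_i=u_0+f_i$ for $i\ge2$. Then $\|A\|\le CU$ and $\|A^{-1}\|\le C$. Every $Ae_i$ has nonnegative inner product with every old atom.

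With $e_0=0$, put
$$z_l=\kappa A^{-\top}\Big(\frac{h_{l-1}}{h_l}e_l-e_{l-1}\Big),\qquad u^{i,j}=\kappa^{-1}A\sum_{l=i}^j\frac{h_l}{h_{i-1}}e_l .$$
Here $\kappa\le1$ is a positive constant with $2\kappa\|A^{-1}\|\le1$, so that $\|z_l\|\le1$. For $i,l\le j$,
$$u^{i,j}\cdot z_l=\mathbf 1\{i=l\},\qquad\|u^{i,j}\|\le CUh_j/h_{i-1}. \tag{11}$$
Each $u^{i,j}$ is nonnegative on the old atoms, and $u^{1,j}$ fits them.

Follow the polygonal path $z_1\to\dots\to z_k$. For a point $a$ on it, let $V(a)$ be the least norm needed to fit the old atoms and the path up to $a$. This is the inverse distance from the origin to their convex hull. It is therefore continuous and nondecreasing along the path. Moreover,
$$h_j\le V(z_j)\le CUh_j. \tag{12}$$
For the upper bound, use $\sum_{i\le j}u^{i,j}$. For the lower bound, note that $\sum_{l\le j}z_l/h_{l-1}=\kappa A^{-\top}e_j/h_j$. This vector has norm at most $1/h_j$, and inner product at least $1$ with any fitting vector.

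The new atoms are the vertices of the path, together with one point with $V(a)=2^n$ for each power of two in $[V(z_1),V(z_k)]$. Their rarities are
$$\Pi(a)=\max\big(V(a),\ G\min(V(a),G^{1/\theta})\big).$$
This definition gives
$$V(a)\le\Pi(a)\le GV(a)\le\Pi(a)^{1+\theta},\qquad\Pi(a)=V(a)\ \text{ if }V(a)\ge U^E. \tag{13}$$

Since $h_k=U^{R^2-2}$, (12) and (13) give $\Pi(z_k)=V(z_k)\le U_{r+2}$. The invariant is preserved. Within each block, rarities are nondecreasing in the order of construction. There are $O(\log X)$ atoms of rarity at most $X$. The probabilities are thus summable, and the atoms of rarity above $X$ have mass $O(X^{-1/\gamma}\log X)$.

**Norm.** Put $X_-=(P/\log^2P)^\gamma$ and $X=(P\log^2P)^\gamma$. W.h.p. no atom of rarity above $X$ occurs. Also, every atom of rarity at most $X_-$ occurs at least half its expected number of times. Hence $W_P\le\sqrt2X$, and $\tau_a\le C\Pi(a)^{1/\gamma}\log^4P$ for every sampled atom.

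The intervals $[2U_r^E,U_r^{R^2-2}]$ cover a half-line, because $R^2-2>ER$. By (12) and (13), some atom has $\Pi(a)=V(a)\in[X_-/2,X_-]$. This atom and all earlier atoms of its block are sampled. So $W_P\ge X_-/2$, and $W_P\doteq P^\gamma$.

**Time.** Fix a block and consider its last atom of rarity at most $X$. Use the notation of that atom's stage and write $V$ for its value. Let $z_j$ be the first vertex at or after it. By Lemma 5, the weights of the block have norm at most $c_0V$, and each count is at most $CV^2$.

Put $\Lambda=U^2V^\theta$. Since $h_{j-1}\le V$, we have $h_i\le\Lambda h_{i-1}$ for $1\le i\le j$, and $h_j\le\Lambda V$.

Let $a$ be a sampled atom on the segment $(z_{i-1},z_i]$, where $2\le i\le j$. The vector $u=u^{i-1,j}+u^{i,j}$ satisfies $u\cdot a=1$ and is nonnegative on all sampled atoms of the block. Hence $Tn_a\le u\cdot w^*\le c_0V\|u\|$. By (12), $V(a)\le CU\Lambda^2h_{i-2}$. With (11), this gives
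$$n_a+1\le\frac{CU^2\Lambda^3V^2}{V(a)}=\frac{CG\,V^{2+3\theta}}{V(a)} .$$
The same bound holds for $a=z_1$, since $V(z_1)\le CU^3$. Using $1\le V(a)\le V$ and (13),
$$(n_a+1)\Pi(a)^{1/\gamma}\le CG^{1+1/\gamma}V^{2+3\theta}V(a)^{1/\gamma-1}\le C(GV)^{\rho+3\theta}\le CX^{b/\gamma}.$$
For an old atom the left side is at most $CV^2U^{1/\gamma}$, which obeys the same final bound.

By Lemma 6(b), $N\le\sum_a(n_a+1)\tau_a$. The sum has $O(\log P)$ terms, so $N\preceq P^b$. ∎

## E Proof of Theorem 3

We use standard facts about o-minimal expansions of the real field (van den Dries, 1998). A definable family of nonempty sets has a definable selection. A definable function of one variable is eventually $C^1$, monotone and of constant sign, and its derivative is definable.

In particular, such a function has a limit in $[-\infty,\infty]$. If it is eventually nonzero, comparison with rational powers shows that it has an **exponent** $\lim_{t\to\infty}\log|f(t)|/\log t\in[-\infty,\infty]$.

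### E.1 Distinct growth rates cannot cancel

**Lemma 8.** *Let $f_1,\dots,f_m$ be definable and eventually nonzero, with finite exponents $c_j$ and $f_{j+1}/f_j\to0$. For large $t$ and $t\le t_1<\dots<t_m\le2t$, the determinant $\det(f_j(t_i))$ has a fixed sign. Uniformly in these points,*
$$|\det(f_j(t_i))|=t^{\sum_jc_j+o(1)}\prod_{i<l}\frac{t_l-t_i}t .$$

*Proof.* The case $m=1$ is immediate. For $j\ge2$ put $g_j=f_j/f_1$, which tends to zero. Each $g_j'$ is eventually of constant nonzero sign, and $g_j(t)=-\int_t^\infty g_j'$.

Integrability forces the exponent $e$ of $g_j'$ to be at most $-1$. If $e<-1$, integration shows that $g_j$ has exponent $e+1$. If $e=-1$, then $t^{-o(1)}\le\int_t^{2t}|g_j'|\le|g_j(t)|\le1$, and the conclusion is the same. Hence $g_j'$ has exponent $c_j-c_1-1$.

The ratio $g_{j+1}'/g_j'$ has a limit, which is zero by l'Hôpital's rule. So the induction hypothesis applies to $g_2',\dots,g_m'$. Dividing each row by $f_1(t_i)$ and subtracting consecutive rows gives
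$$\det(f_j(t_i))=\prod_if_1(t_i)\int_{t_1}^{t_2}\!\!\cdots\!\int_{t_{m-1}}^{t_m}\det\big(g_{j+1}'(s_i)\big)_{i,j<m}\,ds_{m-1}\cdots ds_1 .$$
The integrand has a fixed sign. The same identity, applied to monomials, shows that $\prod_{i<l<m}(s_l-s_i)$ integrates to $\prod_{i<l\le m}(t_l-t_i)/(m-1)!$. Adding the exponents completes the induction. ∎

### E.2 Existence of $\gamma$

Assume $\|z\|\le1$. For $t>1$, the set $\{u:\epsilon(u)\le1/t\}$ is closed by Fatou's lemma. It is nonempty, by separability and the half-space bound in Appendix D.1. Choose definably a point $u(t)$ of least norm in it. Then $\|u(t)\|\ge1$, so this norm has an exponent $\gamma\in[0,\infty]$.

W.h.p. $u(P\log P)$ fits the training set. W.h.p. every vector fitting the training set also has margin error at most $\log^2P/P$. Thus
$$\|u(P/\log^2P)\|\le W_P\le\|u(P\log P)\|.$$
Lemma 5 now gives the first claim. From here on let $0<\gamma<\infty$. Appendix D.1 gives $\beta=1$.

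### E.3 A short vector with small loss

For $Q$ slightly smaller than $P$, the vector $u(Q)$ fails on few training points. Its losses there may be large, and we remove them with a short correction.

Consider the real span of the coordinates of $u(t)$, as germs at infinity. It has a basis $f_1,f_2,\dots$ with $f_{j+1}/f_j\to0$. To obtain one, choose $f_1$ of maximal growth, pass to the kernel of $f\mapsto\lim f/f_1$, and repeat.

Let $f_1,\dots,f_m$ be the basis elements with positive exponent. Then $m\ge1$, and these exponents satisfy $\gamma\ge c_1\ge\dots\ge c_m>0$. For fixed vectors $v_j$ and large $t$,
$$u(t)=\sum_{j=1}^mf_j(t)v_j+r(t),\qquad\|r(t)\|\le t^{o(1)}. \tag{14}$$

Put $t=P\log P$, $t_i=t(1+i/m)$ and $\bar u=\sum_{i=1}^mu(t_i)$. W.h.p. every $u(t_i)$ fits every training point $z$, so that $1\le u(t_i)\cdot z\le\bar u\cdot z$. By (14),
$$\Big|\sum_jf_j(t_i)\,v_j\cdot z\Big|\le P^{o(1)}\,\bar u\cdot z\qquad(1\le i\le m).$$
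The matrix $(f_j(t_i)t^{-c_j})$ has entries of size $P^{o(1)}$. By Lemma 8, its determinant has absolute value $P^{o(1)}$ as well. Cramer's rule gives, uniformly over training points,
$$t^{c_j}|v_j\cdot z|\le P^{o(1)}\,\bar u\cdot z .$$

Fix $\theta\in(0,1)$ and put $Q=P^{1-\theta}$. Using (14) at $Q$,
$$|u(Q)\cdot z|\le P^{o(1)}+P^{-\theta c_m+o(1)}\,\bar u\cdot z .$$
Therefore the vector
$$\tilde u=u(Q)+P^{-\theta c_m/2}\,\bar u$$
has loss at most $P^{o(1)}$ on every training point. It also fits every training point that $u(Q)$ fits. By Markov's inequality, the number of remaining points is $\preceq P^\theta$. Hence
$$L(\tilde u)\preceq P^{\theta-1},\qquad\|\tilde u\|\preceq P^{\gamma-\theta c_m/2}.$$

Lemma 7 gives $N\succeq P^{1+2\gamma-\theta}$ for every $\theta\in(0,1)$. Together with (5), this proves $t^*\doteq P^{1+2\gamma}$. ∎
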